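\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}

\title{Strongly Polynomial Computation of a Canonical Form for a Generalized P-matrix of Small Optimized Handicap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the complementary Z-form of any generalized P-matrix, and solve its linear complementarity problems, with a number of arithmetic operations polynomial in the dimensions and the optimized handicap. The matrix need not come from a Markov decision problem, and the scaling that makes its handicap small need not be known.
\end{abstract}

\section{Introduction}

Let $A=[A_1\,|\,A_2\,|\cdots|\,A_m]$ be a rational $m\times n$ matrix. A {\it representative submatrix} takes one column from each block, and $A$ has the {\it P-property} if the determinants of these submatrices are all positive or all negative. Row operations bring such a matrix to a canonical form, the complementary Z-form of Morris and Lawrence \cite{ML,M}. Morris \cite{M} also introduced a linear program $LP(A)$, whose optimal value $d(A)$ is positive when $A$ is equivalent to the matrix of a discounted Markov decision problem. Using \cite{Ye} and \cite{HMZ}, he solved $LP(A)$ and found the canonical form in strongly polynomial time, provided that $d(A)$ is a positive constant.

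Two later developments bear on this theorem. The first is OpenAI's strongly polynomial algorithm for linear programming \cite{OA}. When $d(A)>0$, the rows of the canonical form are solutions of linear programs, so $d(A)$ no longer has to be constant. This argument does not give the canonical form when $d(A)=0$.

The second development concerns the {\it handicap}, which governs interior point methods for the linear complementarity problem (LCP) \cite{KMNY}. E.-Nagy and V\'egh \cite{ENV} defined the {\it optimized handicap}, the infimum of the handicap over diagonal scalings. They solved the LCP in time polynomial in this number and the encoding length of the data. Ma, V\'egh and Vladu \cite{MVV} improved the dependence on the handicap. These methods apply when $d(A)=0$, but their bounds on the number of arithmetic operations grow with the encoding length.

We associate an optimized handicap $\kappa(A)<\infty$ with every matrix that has the P-property. Our main result, Theorem 4, computes the canonical form and solves $LP(A)$ with a number of arithmetic operations polynomial in $n$ and $\kappa(A)$ alone. Since $\kappa(A)\le 36n^2/d(A)^2$, it contains the theorem of \cite{M}. It also gives a strongly polynomial algorithm for classes in which $d(A)=0$, no scaling makes the LCP monotone, and the unscaled handicap is unbounded. For P-matrices, it removes the encoding length from the operation count of \cite{ENV}.

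The main difficulty is that the scaling is unknown; even evaluating the handicap of a given scaling is NP-hard \cite{MVV}. We guess a scaling, use it to predict one column of the solution basis, and recurse. The first wrong prediction leaves us with the exact solution of a subproblem, from which we extract a linear inequality that separates the guess from a good scaling.

The predictions use one result of the preprint \cite{OA}, a polynomial algorithm for contractions in the maximum norm, stated below as Theorem 2. The plan of searching over column scalings with unreliable signs, after compressing the magnitudes of the data, also comes from \cite{OA}, as described in \cite{ACIT}. The use of the ellipsoid method to look for a scaling of small handicap comes from \cite{ENV}.

Section 2 defines $\kappa(A)$, and Section 3 compares it with $d(A)$. Section 4 replaces the logarithms of minors by short integers. Section 5 shows how to make predictions and how to use the wrong ones. Section 6 assembles the algorithm.

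\section{The P-property}

Columns are indexed by pairs $(j,k)$ with $j\in[m]$ and $k\in[n_j]$. We write $W$ for the row space of $A$, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the maximum norm and its operator norm. Logarithms have base 2.

The P-property is equivalent to the {\it sign-preserving property}: for every $v\ne0$, some block of $A^Tv$ is entirely positive or entirely negative \cite{CD,M}. We also use the following two known results.

\begin{proposition}[\cite{CD,Sz}]
If $A$ has the P-property, then for each $c\in\mathbb R^n$ exactly one $s\in c+W$ satisfies $\min_k s_{jk}=0$ for all $j$.
\end{proposition}

\begin{theorem}[\cite{ML,M}]
If $A$ has the P-property, there is a square matrix $\overline X$ such that, for each $i$, row $i$ of $\overline A=\overline XA$ is positive on block $i$ and has maximum $0$ on every other block. Each row of $\overline X$ is determined up to a positive factor.
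\end{theorem}

Finding $s$ is the {\it generalized LCP}, and $\overline A$ is the {\it complementary Z-form}.

Call $A$ {\it paired} if every $n_j=2$. In that case put $g_j(x)=x_{j1}x_{j2}$. Let $\kappa(A)$ be the infimum of the numbers $\kappa\ge1$ for which there are weights $t_j>0$ with
\begin{equation}\label{hand}
\max_j\,\bigl(-t_jg_j(x)\bigr)\le\kappa\,\max_j\,t_jg_j(x)\qquad\text{for all }x\in W.
\end{equation}
This number is finite, by the sign-preserving property and compactness. It is unchanged by row operations and by positive scaling of columns.

The ordinary LCP with a P-matrix $M$ corresponds to the blocks $A_j=[e_j,\,M^Te_j]$. Here $g_j(A^Tv)=v_j(Mv)_j$. The optimized handicap $\hat\kappa^*(M)$ of \cite{ENV} compares the sums of the negative and positive terms $t_jg_j$, with factor $1+4\hat\kappa^*$, where (\ref{hand}) compares their maxima. Hence
\begin{equation}\label{compare}
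\kappa(A)/m\le 1+4\hat\kappa^*(M)\le m\,\kappa(A).
\end{equation}

A {\it face} of a paired matrix is a set $F$ of columns containing at most one from each block. The blocks that miss $F$ are {\it free}. Given $c$, let $s^F$ be the vector of $c+W$ that vanishes on $F$ and has minimum $0$ on every free block. It exists and is unique, by Proposition 1 applied with the partners of the columns in $F$ deleted.

Larger blocks are handled by writing a minimum as a chain of minima of two terms; related reductions appear in \cite{Kl,BFG}. After duplicating columns, assume that every $n_j\ge2$. Let $x=A^Tv$, put $w_{j1}=0$ and $w_{jn_j}=x_{jn_j}$, and regard the other $w_{jk}$ as new variables. The pairs
\begin{equation}\label{pairs}
(x_{jk}-w_{jk},\ w_{j,k+1}-w_{jk}),\qquad j\in[m],\ 1\le k<n_j,
\end{equation}
are $n-m$ pairs of linear forms in $n-m$ variables. Their coefficient vectors are the columns of a paired matrix $A^\sharp$. If $A$ is paired, then $A^\sharp=A$. In general we define $\kappa(A)=\kappa(A^\sharp)$, which the next lemma justifies.

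\begin{lemma}\label{expand}
If $A$ has the P-property, so does $A^\sharp$. The solution of a generalized LCP for $A$, and each row of $\overline X$, can be obtained by Gaussian elimination from one vector $s^F$ for $A^\sharp$.
\end{lemma}

\begin{proof}
Suppose that no pair (\ref{pairs}) has a positive product. Then $w_{jk}$ lies between $x_{jk}$ and $w_{j,k+1}$, and hence in the convex hull of $x_{jk},\dots,x_{jn_j}$. Since $w_{j1}=0$, no block of $x$ has a constant nonzero sign. Thus $v=0$, and then $w=0$. This is the sign-preserving property for $A^\sharp$.

Now replace $x$ in (\ref{pairs}) by $s\in c+W$. The pairs then range over a translate of the row space of $A^\sharp$. A pair has minimum $0$ exactly when $w_{jk}=\min(s_{jk},w_{j,k+1})$. These equations for block $j$ give $\min_ks_{jk}=0$, so the empty face solves the generalized LCP.

For row $i$ of $\overline X$, let $c$ be the unit vector at $(i,n_i)$. Let $F$ consist of the second members of the pairs from block $i$, which forces $s_{in_i}=0$. Then $x=c-s\in W$ has $x_{in_i}=1$ and has maximum $0$ on each block $j\ne i$. By the sign-preserving property it is positive on block $i$, so it is row $i$ of $\overline A$.
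\end{proof}

\section{Discounted Markov Decision Problems}

The program $LP(A)$ of \cite{M} maximizes $d$ over square matrices $X$, subject to
$$(XA)_{jjk}\le1,\qquad (XA)_{ijk}\le0\ \ (i\ne j),\qquad \mathbf 1^TXA\ge d\,\mathbf 1^T.$$
Every feasible solution with $d>0$ satisfies the hypothesis of the next proposition, which also allows off-diagonal entries of either sign. Hansen and Ibsen-Jensen \cite{HI} proved a bound of this kind for discounted games with two actions per state.

\begin{proposition}\label{dbound}
Suppose that $Z=XA$ satisfies $Z_{jjk}\le1$ and $Z_{jjk}-\sum_{i\ne j}|Z_{ijk}|\ge d>0$ for all $(j,k)$. Then $\kappa(A)\le36n^2/d^2$.
\end{proposition}

\begin{proof}
Diagonal dominance makes $X$ nonsingular, so we may write $x=Z^Tv$. Let $G\ge0$ be the largest product of a pair (\ref{pairs}). Each $w_{jk}$ with $k<n_j$ is within $\sqrt G$ of the segment from $x_{jk}$ to $w_{j,k+1}$. By induction it is within $n\sqrt G$ of the convex hull of the coordinates of block $j$ of $x$.

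Choose $j$ with $|v_j|=\|v\|$. All the $x_{jk}$ have the sign of $v_j$ and absolute value at least $d\|v\|$. As $w_{j1}=0$, we get $d\|v\|\le n\sqrt G$. Therefore $\|x\|\le2\|v\|\le2n\sqrt G/d$ and $\|w\|\le3n\sqrt G/d$. Every member of a pair is at most $6n\sqrt G/d$ in absolute value, which gives (\ref{hand}) with unit weights.
\end{proof}

\begin{example}
Let $M_0$ be a direct sum of copies of
$$\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}.$$
Let $M=D(M_0+M_1)$, where $\|M_1\|\le1/128$ and $D$ is any positive diagonal matrix, and let $A$ be the corresponding paired matrix.

Suppose that $\|v\|=1$, say $v_1=1$. If $v_1(M_0v)_1<1/4$, then $v_2<-1/4$. If also $v_2(M_0v)_2<v_2^2/4$, then $v_3>1/16$ and $v_3(M_0v)_3>3/16$. So one of these products is at least $1/64$, and it is at least $1/128$ after $M_1$ is added. No product exceeds $5$ in absolute value. Hence $A$ has the P-property, and the weights $t_j=1/D_{jj}$ show that $\kappa(A)\le640$.

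If $d(A)$ were positive, then by \cite[Theorem 2]{M} some $b$ would satisfy $C^{-1}b>0$ for all representative submatrices $C$. Those that differ from $I$ in at most one column give $b>0$, $b_2>2b_1$, $b_3>2b_2$ and $b_1>2b_3$. Thus $d(A)=0$.

Finally, for $v=e_1-e_2$ the only nonzero products are $v_1(Mv)_1<-1.9D_{11}$ and $v_2(Mv)_2<1.1D_{22}$. So the unscaled handicap is unbounded as $D$ varies. This vector and its two cyclic shifts also show that no choice of $D$ makes $M$ positive semidefinite.
\end{example}

Once $\overline X$ is known, $LP(A)$ requires one more generalized LCP. This is the second step of the method of \cite{M}; we include a short proof that also covers $d(A)=0$. Proposition 1 with $c=-\mathbf 1$ gives $x\in W$ with $\min_kx_{jk}=1$ for all $j$.

\begin{proposition}\label{lp}
If $\overline X$ is nonsingular and the solution $\pi$ of $\pi^T\overline A=x^T$ is positive, then $d^*=1/\max_{i,k}\pi_i\overline A_{iik}$ and $X=d^*\diag(\pi)\overline X$ solve $LP(A)$. Otherwise $d=0$ and $X=0$ solve it.
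\end{proposition}

\begin{proof}
The stated solutions are feasible. Let $(X,d)$ be any feasible solution with $d>0$, and put $Z=XA$. By \cite[Theorem 2]{M}, a positive combination of the rows of $\overline A$ is positive. The same is true of $Z$. By \cite{FP}, all representative submatrices of $\overline A$ and of $Z$ therefore have nonnegative inverses. Let $B$ be a representative set of columns on which $x$ equals $1$. Then $\overline X$ is nonsingular and $\pi^T=\mathbf 1^T\overline A_B^{-1}>0$.

Write $\overline A=VZ$. On a suitable representative set, row $i$ of $\overline A$ is a positive multiple of $e_i^T$. It follows that $V\ge0$, and so $\overline A_{iik}\le V_{ii}$. Also $d\pi^TVZ_B=d\mathbf 1^T\le\mathbf 1^TZ_B$, whence $d\pi^TV\le\mathbf 1^T$. Thus $d\pi_i\overline A_{iik}\le d\pi_iV_{ii}\le1$, that is, $d\le d^*$.
\end{proof}

\section{Coding the minors}

From here through Theorem 3, $A$ is paired and $c$ is a fixed rational vector. An {\it operation} is an addition, subtraction, multiplication, division or comparison of rationals. Bit computations can be simulated by such operations.

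A {\it minor} will mean the absolute value of a nonzero subdeterminant of $A$ with the row $c^T$ appended. The logarithms of the minors can be arbitrarily large, but few of them can be independent. The next lemma is an effective relative of Abhyankar's inequality for valuations.

\begin{lemma}\label{relation}
There is $T=O(m^3)$ such that any $T$ minors $f_1,\dots,f_T$ satisfy $|\sum_i z_i\log f_i|\le T$ for some nonzero $z\in\{0,\pm1\}^T$.
\end{lemma}

\begin{proof}
View the subdeterminants as polynomials in the $2m(m+1)$ input entries. Form their $2^T$ subset products, and then the $2^{2^T}$ subset sums of these products. Each sum has degree at most $T(m+1)$ and integer coefficients bounded by $(2(m+1)!)^T$. The logarithm of the number of such polynomials is at most
$$(T(m+1)+1)^{2m(m+1)}\,\log\bigl(2(2(m+1)!)^T+1\bigr).$$
This is less than $2^T$ when $T$ is a large enough constant multiple of $m^3$. So two of the sums coincide, and a nonempty signed sum of products over distinct subsets vanishes. At the input all its terms are nonzero, so the largest in absolute value is at most $2^T$ times the second largest. The logarithm of their ratio gives $z$.
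\end{proof}

The algorithm keeps a {\it list} $f_1,\dots,f_r$ of minors, initially empty. A minor $f$ is {\it dependent} if $|\log f-\sum_iz_i\log f_i|\le T$ for some $z\in\{0,\pm1\}^r$. Only minors that are not dependent are appended. Considering the last nonzero coefficient in Lemma \ref{relation} shows that $r<T$ at all times.

The {\it weight} of an affine form with integer coefficients is the sum of their absolute values, including the constant term. For real vectors of the same length, write $\alpha\equiv_Q\tilde\alpha$ if every such form of weight at most $Q$ has the same sign ($-$, $0$ or $+$) at both. The next construction applies the decomposition of Frank and Tardos \cite{FT} to logarithms.

\begin{lemma}\label{code}
A list and an integer $Q\ge1$ determine finite families of reals $\alpha=(\alpha_k)$ and integers $\tilde\alpha=(\tilde\alpha_k)$ with $\alpha\equiv_Q\tilde\alpha$. The $\tilde\alpha_k$ have length polynomial in $m$ and $\log Q$.

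Given a minor $f$, a procedure either fails or finds $k$ and $\tilde\alpha_k$ such that $f=\mu2^{\alpha_k}$ with $1\le\mu<2$. It does not fail if $f$ is dependent. When it succeeds, it can also find $\mu$ to $b$ bits. It uses a number of operations polynomial in $m$, $\log Q$ and $b$, on numbers of size polynomial in these parameters and the input size.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(20QT)$ and $\bar q=2^{T^2}(2/\varepsilon)^T$. Let $\Omega$ be the least power of two that is at least $(\bar q/\varepsilon)^T$. Start with $w^1=(\log f_1,\dots,\log f_r)$. While $\|w^l\|>\Omega$, find an integer $1\le q_l\le\bar q$ and $v^l\in\mathbb Z^r$ with
$$\bigl\|\,q_lw^l/\|w^l\|-v^l\,\bigr\|\le\varepsilon.$$
The simultaneous approximation algorithm of \cite{LLL} does this in polynomial time, when run with tolerance $\varepsilon/2$ on a rational vector within $\varepsilon/(2\bar q)$ of $w^l/\|w^l\|$. Note that $\|v^l\|=q_l$. Set $\lambda_l=\|w^l\|/q_l$ and $w^{l+1}=w^l-\lambda_lv^l$.

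Zero coordinates stay zero and a largest coordinate becomes zero, so the process stops at some $w^\nu$ with $\nu\le T$. Put $\lambda_\nu=1$ and $q_\nu=\lceil\|w^\nu\|\rceil+1$. For $l<\nu$ we have $\|w^{l+1}\|\le\varepsilon\lambda_l$ and $\varepsilon\lambda_l\ge1$. Hence $q_{l+1}\lambda_{l+1}\le3\varepsilon\lambda_l$, and
\begin{equation}\label{tail}
\sum_{i>l}q_i\lambda_i\le4\varepsilon\lambda_l .
\end{equation}
The integers $\tilde\lambda_\nu=1$ and $\tilde\lambda_l=q_{l+1}\tilde\lambda_{l+1}/\varepsilon$ also satisfy (\ref{tail}). For $k\in\mathbb Z^\nu$ with $|k_l|\le2Tq_l$ for all $l$, define
$$\alpha_k=\sum_lk_l\lambda_l,\qquad \tilde\alpha_k=\sum_lk_l\tilde\lambda_l .$$
The index $k=e_\nu$ gives the constant $1$ in both families. A form of weight at most $Q$ thus corresponds to an integer vector whose coordinates are bounded by $2QTq_l$. By (\ref{tail}), its sign in either family is that of the first nonzero coordinate, and is zero if there is none. So $\alpha\equiv_Q\tilde\alpha$.

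To code $f$, start with the remainder $\log f$. For $l=1,\dots,\nu-1$, subtract the nearest integer multiple $k_l\lambda_l$. Let $k_\nu$ be the floor of what remains. Fail if some $|k_l|$ would exceed $2Tq_l$. If $f$ is dependent, then
$$\log f=\sum_{l<\nu}(z^Tv^l)\lambda_l+\rho,\qquad |z^Tv^l|\le Tq_l,\quad|\rho|\le Tq_\nu.$$
By (\ref{tail}), the terms after the $l$th sum to less than $\lambda_l/2$ in absolute value. The procedure therefore finds $k_l=z^Tv^l$ and $k_\nu=\lfloor\rho\rfloor$, and does not fail.

No logarithm has to be evaluated. All approximations and roundings above, and the bits of $\mu$, are found by bisection. Each test asks for the sign of a rational combination of the logarithms of $2$, $f$, the $f_i$, and possibly a trial value of $\mu$. After clearing denominators, the coefficients are integers of absolute value $\Omega^{O(1)}$. The test is then a comparison of two products of powers, formed by repeated squaring. Since $\log\Omega$ is polynomial, so is the number of operations.

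It remains to bound the sizes. The first test $\|w^1\|>\Omega$ is made by squaring $2$ repeatedly, stopping early if the result exceeds all $f_i$ and $1/f_i$. If $\|w^1\|>\Omega$, then $\Omega$ is less than the size of some minor, so all the powers have polynomial size. Otherwise $\nu=1$, and the only powers needed are $2^k$ with $|k|=O(Tq_1)$. These have polynomial size as well.
\end{proof}

\begin{lemma}\label{extend}
Let $\alpha\equiv_{Q'}\tilde\alpha$, where $Q'=(k+1)Q^{k+1}$. For every $\beta\in\mathbb R^k$ there is $\tilde\beta\in\mathbb R^k$ with $(\alpha,\beta)\equiv_Q(\tilde\alpha,\tilde\beta)$. If $\tilde\alpha$ is integral, $\tilde\beta$ can be chosen rational, of size polynomial in $k$, $\log Q$ and $\log(2+\|\tilde\alpha\|)$.
\end{lemma}

\begin{proof}
The required signs form a finite system of strict and weak linear inequalities in $\tilde\beta$. If it is infeasible, Motzkin's transposition theorem gives a nonnegative combination that eliminates $\tilde\beta$ and leaves a false inequality. Some extreme ray of the cone of eliminating multipliers does the same. By Cramer's rule, that ray has an integer generator with at most $k+1$ nonzero entries, each at most $Q^k$. We obtain an inequality of weight at most $Q'$ that fails at $\tilde\alpha$. It holds at $\alpha$, because $\beta$ solves the corresponding system there. This is a contradiction. The size bound is the standard one for linear systems, which does not depend on the number of inequalities \cite[Chapter 10]{Sch}.
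\end{proof}

\section{The predict and correct method}

We use the following result of \cite[Theorem 8]{OA}, in the form stated in \cite[Theorem 10]{SP}.

\begin{theorem}[\cite{OA}]
Let $f:[-1,1]^m\to[-1,1]^m$ satisfy $\|f(x)-f(x')\|\le(1-2^{-b})\|x-x'\|$. Suppose that an oracle evaluates $f$ at dyadic points to any requested precision. A deterministic algorithm finds a dyadic point within $2^{-k}$ of the fixed point of $f$. Its bit complexity, including the lengths of all queries and answers, is polynomial in $m+b+k$.
\end{theorem}

We need a version for sign oracles that may be wrong. It is close to the hidden vector formulation explained by Fearnley \cite{Fe}.

\begin{lemma}\label{search}
Given an integer $\Lambda\ge1$, an algorithm polynomial in $m+\log\Lambda$ queries points $\eta\in\mathbb Z^m$, receives arbitrary answers $L(\eta)\in\{\pm1\}^m$, and outputs $\hat\chi\in\{\pm1\}^m$ with the following property. Let $J\subseteq[m]$ be nonempty, let $\chi_j=\pm1$ and $|\ell_j|\le\Lambda$ for $j\in J$, and put $\psi(\eta)=\max_{j\in J}(\ell_j-\chi_j\eta_j)$. If $\hat\chi$ differs from $\chi$ somewhere on $J$, then some query $\eta$ and some $j\in J$ satisfy
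\begin{equation}\label{wrong}
\ell_j-\chi_j\eta_j\ge\psi(\eta)-3\qquad\text{and}\qquad L_j(\eta)\ne\chi_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be the least power of two that is at least $8\Lambda$. We define a nonexpansive map $\Psi$ from $[-U,U]^m$ to $[-U-1,U+1]^m$, one point at a time. At a new point $z$, query a nearest integer point $\eta$. Let $\Psi_j(z)$ be the point closest to $z_j+L_j(\eta)$ in
$$I_j=\bigcap_{z'}\bigl[\Psi_j(z')-\|z-z'\|,\ \Psi_j(z')+\|z-z'\|\bigr],$$
where $z'$ runs over the earlier points. These intervals meet each other and $[-U-1,U+1]$. So $I_j$ is nonempty and $\Psi(z)$ is in the stated range.

Run Theorem 2 on $f(x)=(1-1/U)\Psi(Ux)/U$ with accuracy $1/(8U)$. Move its output $\hat x$ into the cube if necessary, and also evaluate $\Psi$ at $\hat z=U\hat x$. At every stage, the values assigned so far extend to a nonexpansive map on the whole cube, by McShane's formula and truncation in each coordinate. The run is therefore a run on a genuine contraction. It ends in polynomial time, and
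\begin{equation}\label{fix}
\|\hat z-(1-1/U)\Psi(\hat z)\|\le1/4 .
\end{equation}
Output the signs of $\hat z$, breaking ties arbitrarily.

Suppose that (\ref{wrong}) never occurs. We claim that $\chi_j\Psi_j(z)\ge\ell_j-\psi(z)+1$ for all $j\in J$ and all evaluated $z$. First consider the target value $z_j+L_j(\eta)$. If $\ell_j-\chi_jz_j\le\psi(z)-2$, it satisfies the inequality whatever the answer is. Otherwise the first condition of (\ref{wrong}) holds, so $L_j(\eta)=\chi_j$, and it again satisfies the inequality. The end of $I_j$ in the direction $\chi_j$ satisfies it by induction, since $\psi$ is 1-Lipschitz. The claim follows.

For $j$ attaining $\psi(\hat z)$, the claim gives $\chi_j\Psi_j(\hat z)\ge\chi_j\hat z_j+1$. By (\ref{fix}), $\chi_j\hat z_j\ge3U/4-1$. Every $i\in J$ then has $\chi_i\hat z_i\ge\ell_i-\ell_j+\chi_j\hat z_j>0$, so $\hat\chi_i=\chi_i$.
\end{proof}

For the rest of this section, fix an integer $K$ with $K^2>\kappa(A)$. Fix also an unknown $\tau^*\in\mathbb R^m$ such that (\ref{hand}) holds with $\kappa=K^2$ and $t_j=4^{\tau_j^*}$. ``Polynomial'' means polynomial in $m$ and $K$. We assume for now that every minor we meet is coded without failure.

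The algorithm works with short integers, and its analysis with real counterparts of them. Let $Q_0\ge3m$ be a polynomial to be chosen shortly, and put
$$Q_1=(2m+1)Q_0^{2m+1},\qquad Q=(m+1)Q_1^{m+1}.$$
Take $\alpha\equiv_Q\tilde\alpha$ from Lemma \ref{code}. Lemma \ref{extend} gives a vector $\tilde\tau^*$ of polynomial size with $(\alpha,\tau^*)\equiv_{Q_1}(\tilde\alpha,\tilde\tau^*)$. It stays fixed as long as the list does. The algorithm will hold an integer guess $\tilde\tau$ for $\tilde\tau^*$ and an integer query $\tilde\eta$. For each such pair, Lemma \ref{extend} in the other direction gives real vectors $\tau,\eta$ with
\begin{equation}\label{scene}
(\alpha,\tau^*,\tau,\eta)\equiv_{Q_0}(\tilde\alpha,\tilde\tau^*,\tilde\tau,\tilde\eta).
\end{equation}
These real vectors are never computed, and $\tau$ may vary from query to query.

An {\it exponent} is the value $e$ at $(\alpha,\tau,\eta)$ of a known linear form with half-integer coefficients, whose absolute values sum to at most an absolute constant. The algorithm knows the value $\tilde e$ of the same form at $(\tilde\alpha,\tilde\tau,\tilde\eta)$. Let $b$ be a positive integer, and suppose that $Q_0$ exceeds a suitable multiple of $b$. By (\ref{scene}), $e=\tilde e$ if $|\tilde e|\le b$, and otherwise $e$ and $\tilde e$ lie on the same side of $[-b,b]$.

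A real number is {\it computable} if the algorithm can approximate it, in polynomially many operations, to the polynomial number of bits required. A positive number is {\it accessible} if it is given as $\mu2^e$, where $e$ is an exponent, $\mu$ is computable, and $|\log\mu|$ is polynomially bounded. Minors are accessible, and so are products and quotients of a bounded number of accessible numbers. If $\rho$ is accessible, then $\min(\rho,2^b)$ is computable by the preceding paragraph. All the precisions and bounds on $|\log\mu|$ needed below are polynomials independent of $Q_0$. We choose $Q_0$ large enough for all of them.

A {\it cut} is a nonzero $h\in\{0,\pm1\}^m$ with $h^T(\tau^*-\tau)\le-\|h\|_1$. By (\ref{scene}), a cut also satisfies
\begin{equation}\label{cut}
h^T(\tilde\tau^*-\tilde\tau)\le-\|h\|_1 .
\end{equation}

Fix a face $F$. Let $W_F$ and $S_F$ consist of the vectors of $W$ and of $c+W$, respectively, that vanish on $F$, restricted to the free blocks. We assume $0\notin S_F$. For the rest of the section all vectors are indexed by the free blocks, and cuts are extended by zeros. The dimension of $W_F$ is the number of free blocks. It inherits (\ref{hand}) and the sign-preserving property, because the omitted products are zero.

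Put $p_j(x)=x_{j1}+x_{j2}$ and $u_j(x)=x_{j1}-x_{j2}$, so that $4g_j=p_j^2-u_j^2$. Let $y$ be a positive vector and $Y=\diag(y)$. By the sign-preserving property, $p$ is injective on $YW_F$. Hence
$$YW_F=\{x:u(x)=N_y\,p(x)\}$$
for a square matrix $N_y$, a Cayley transform of the scaled LCP matrix. Call $y$ {\it admissible} if its entries are accessible and $y_{j1}y_{j2}=4^{\tau_j}$ for all $j$. Set $H=5mK$. The first step of the next proof is an elementary form of the norm characterization of the handicap in \cite{MVV}.

\begin{lemma}\label{read}
Given an admissible $y$, polynomially many operations either find a cut or establish that $\|N_y\|\le H$. In the second case $N_y$ is computable, and we obtain an accessible $\omega$ and a computable $q$ such that $\frac12\le\|q\|\le1$ and
$$\omega YS_F=\{x:u(x)=N_y\,p(x)+q\}.$$
\end{lemma}

\begin{proof}
Put $\Delta=\tau^*-\tau$ and $y^*_{jk}=2^{\Delta_j}y_{jk}$, so that $y^*_{j1}y^*_{j2}=t_j$. Write $N=N_y$ and $N^*=N_{y^*}$. Then $N^*_{ji}=2^{\Delta_j-\Delta_i}N_{ji}$. The vector of $Y^*W_F$ with $p=e_i$ has $4g_j=-(N^*_{ji})^2$ for $j\ne i$. So its remaining product $4g_i=1-(N^*_{ii})^2$ is positive, and (\ref{hand}) gives
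\begin{equation}\label{entry}
|N^*_{ji}|\le K\qquad\text{for all }i,j.
\end{equation}

Perform exact Gaussian elimination on $A$ with $c^T$ appended as its last row. First pivot on the columns of $F$, using rows of $A$, and discard those rows and the blocks that meet $F$. Treat the other rows in order. Each reduced row is nonzero, the last because $0\notin S_F$. Its nonzero entries are, up to sign, quotients of minors. We can therefore choose a pivot whose absolute value, after scaling by $Y$, is at least half the largest in its row.

Scale each reduced row by $Y$ and divide it by the absolute value of its scaled pivot. The rows from $A$ become the rows of a matrix $U$ that form a basis of $YW_F$. The last row becomes a vector $r\in\omega'YS_F$, with $\omega'$ accessible. All entries of $U$ and $r$ are computable and at most $2$ in absolute value. If $B$ is the set of pivot columns of $U$, then $|\det U_B|=1$.

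Let $P$ be the square matrix obtained by applying $p$ to each row of $U$. Row $i$ of $V=P^{-1}U$ is the vector of $YW_F$ with $p=e_i$. The corresponding matrix $V^*$ for $y^*$ has entries $2^{\Delta_j-\Delta_i}V_{ijk}$, which are bounded by $K$ because of (\ref{entry}). Let $h_j+1$ be the number of columns of $B$ in block $j$. Then
$$2^{h^T\Delta}/|\det P|=|\det V^*_B|\le(mK)^m .$$
By approximating $\det P$, we verify either $|\det P|\le(2mK)^{-m}$ or $|\det P|\ge\frac12(2mK)^{-m}$. In the first case $h^T\Delta\le-m$, and $h$ is a cut.

In the second case $V$ and $N$ are computable. We verify either that some $|N_{ji}|\ge4K$, or that all $|N_{ji}|\le5K$. The former gives $\Delta_j-\Delta_i\le-2$ by (\ref{entry}), so $e_j-e_i$ is a cut. The latter gives $\|N\|\le H$.

Finally put $q'=u(r)-Np(r)$, so $\|q'\|\le4+4H$. The vector with $p=0$ and $u=q'$ lies in $r+YW_F$. Appending it to $U$ gives determinant $\pm1$ on the pivot columns of $U$ and $r$. Hence $\|q'\|\ge2^{-m}/(m+1)!$. Multiplying $q'$ and $\omega'$ by a suitable rational of polynomial size gives $q$ and $\omega$.
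\end{proof}

To answer the query $\tilde\eta$, apply Lemma \ref{read} to
\begin{equation}\label{y}
y_{j1}=2^{\tau_j-\eta_j},\qquad y_{j2}=2^{\tau_j+\eta_j}.
\end{equation}
If no cut results, we have $N=N_y$, $q$ and $\omega$. We next follow a smoothing path, of the kind introduced in \cite{CH}, until it reaches a prescribed norm. Put
$$\Gamma=200H^2,\qquad R=\Gamma^2,\qquad\varepsilon=\Gamma^{-3}.$$

\begin{lemma}\label{test}
Polynomially many operations find either a cut, or a rational $\theta\ge0$ of polynomial size, a computable vector $\sigma$, and one marked coordinate in each free block, such that:
\begin{enumerate}
\item $u(\sigma)=Np(\sigma)+\theta q$, $\|u(\sigma)\|\ge R$ and $\|\sigma\|\le3R$;
\item $4g_j(\sigma)\le2-\varepsilon u_j(\sigma)^2$ for every $j$;
\item every marked coordinate of $\sigma$ is at least $1/3$;
\item if $\theta>0$, every coordinate of $\sigma$ is at least $-2/\Gamma$.
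\end{enumerate}
\end{lemma}

\begin{proof}
Put $E=2H/\varepsilon$ and $\delta=1/(8H^2E^2)$. Let $D$ be a computable diagonal matrix with entries $|D_j|\le1-\varepsilon$. We first show how to find a cut or establish
\begin{equation}\label{jac}
\|(I-DN)^{-1}\|\le E .
\end{equation}
Multiply $y_{j1}$ by $(1-D_j)/\sqrt{1-D_j^2}$ and $y_{j2}$ by $(1+D_j)/\sqrt{1-D_j^2}$. The result $y'$ is admissible. A vector of $YW_F$ with coordinates $p,u$ becomes a vector of $Y'W_F$ with coordinates $p',u'$, where
$$p'=(I-D^2)^{-1/2}(p-Du),\qquad p=(I-D^2)^{-1/2}(p'+Du').$$
Unless Lemma \ref{read} finds a cut at $y'$, we have $\|u'\|\le H\|p'\|$. Since $1-D_j^2\ge\varepsilon$, this gives $\|p\|\le(1+H)\|(I-DN)p\|/\varepsilon$, which proves (\ref{jac}).

For $0\le\lambda\le1-\varepsilon$, let $\phi(z)=\sqrt{1+\lambda^2z^2}$, applied to vectors coordinatewise. We have $|\phi'|\le\lambda$, $|\phi''|\le1$ and $|\partial\phi/\partial\lambda|\le|z|$. We maintain rational $p,\lambda,\theta$ such that, with $u=Np+\theta q$, the residual $p-\phi(u)$ has norm at most $\delta$. Start from $p=\mathbf 1$ and $\lambda=\theta=0$, where $\|u\|\le H<R$.

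In each iteration, verify either $\|u\|\ge R$ or $\|u\|\le R+1$, and stop in the first case. Otherwise raise $\lambda$ by $\delta/(2R)$, but not beyond $1-\varepsilon$. If $\lambda$ already equals $1-\varepsilon$, raise $\theta$ by $\delta$ instead. The residual now has norm at most $2\delta$.

Establish (\ref{jac}) for $D=\diag(\phi'(u))$, or stop with a cut. The Newton step $-(I-DN)^{-1}(p-\phi(u))$ changes $u$ by at most $2HE\delta$. It leaves a residual of norm at most $\frac12(2HE\delta)^2=\delta/4$. Replace the new $p$ by a dyadic vector of polynomial size within $\delta/(4H)$ of it. This adds at most $\delta/2$ to the residual, so the invariant is restored.

An iteration changes $u$ by less than $1$. Hence $\|u\|\le2R$ and $\|p\|\le3R$ throughout, and $\theta/2\le\|u-Np\|\le2R+3HR$. The number of iterations is therefore polynomial.

Let $\sigma$ have the final coordinates $p,u$. Property 1 is clear. We have $p_j^2\le\phi(u_j)^2+\delta(4R+3)\le2+\lambda^2u_j^2$, and $1-\lambda^2\ge\varepsilon$, which gives property 2. Since $p_j\ge1-\delta$, one coordinate of block $j$ exceeds $0.4$, so we can find and mark one that is at least $1/3$. If $\theta>0$, then $\lambda=1-\varepsilon$, and the smaller coordinate of block $j$ is $(p_j-|u_j|)/2\ge-(2\varepsilon R+\delta)/2\ge-2/\Gamma$.
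\end{proof}

We answer $L_j(\tilde\eta)=+1$ if $(j,1)$ is marked, and $-1$ otherwise. The mark predicts which coordinate of block $j$ of $s^F$ is positive. A wrong mark at a large coordinate of $Ys^F$ refutes the guess $\tilde\tau$.

\begin{lemma}\label{mistake}
Suppose that $s^F$ is known, and that an unmarked coordinate of $Ys^F$ is at least $\|Ys^F\|/16$. Then polynomially many operations find a cut.
\end{lemma}

\begin{proof}
Put $\sigma^*=\theta\omega Ys^F$, $S=\|\sigma^*\|$ and $G=1+2S/\Gamma$. The vector $x=\sigma-\sigma^*$ lies in $YW_F$. Each block of $\sigma^*$ is nonnegative and contains a zero, and $\sigma^*=0$ if $\theta=0$. So properties 2 and 4 give, for all $i$,
$$g_i(x)=g_i(\sigma)-\sigma_{i1}\sigma^*_{i2}-\sigma_{i2}\sigma^*_{i1}\le G-\varepsilon u_i(\sigma)^2/4 .$$
In particular every $g_i(x)\le G$, and by property 1 some $g_i(x)\le G-\Gamma/4$. In the block $j$ named in the hypothesis, property 3 gives $g_j(x)\le G-S/48$. Since $\max(\Gamma/4,S/48)\ge(\Gamma+2S)/100=2H^2G$, we conclude that
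\begin{equation}\label{viol}
\max_ig_i(x)\le G,\qquad\min_ig_i(x)\le-(2H^2-1)G .
\end{equation}

We now rescale so that the two coordinates in each block of $x$ have nearly equal absolute values. Let $\beta=1/(4R)$ and $\xi_{ik}=|x_{ik}|+\beta$, and define
$$y'_{i1}=y_{i1}\sqrt{\xi_{i2}/\xi_{i1}},\qquad y'_{i2}=y_{i2}\sqrt{\xi_{i1}/\xi_{i2}} .$$

To see that $y'$ is admissible, note that each nonzero coordinate of $s^F$ is a quotient of minors. So a nonzero $\sigma^*_{ik}$ is an accessible number $\mu2^e$ whose exponent has integer coefficients. The number $\xi_{ik}/\max(1,2^e)$ is computable. Its logarithm is polynomially bounded, because
$$\frac{\beta}{6R}\max(1,\sigma^*_{ik})\le\xi_{ik}\le5R\max(1,\sigma^*_{ik}).$$
If $\sigma^*_{ik}=0$, the same holds for $\xi_{ik}$ itself. Thus the entries of $y'$ are accessible, and clearly $y'_{i1}y'_{i2}=4^{\tau_i}$.

Let $x'\in Y'W_F$ correspond to $x$. It has the same products $g_i$. We have $\beta\xi_{ik}\le(3R+S+1)/(4R)\le G$, and therefore
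$$0\le\sqrt{\xi_{i1}\xi_{i2}}-|x'_{i1}|=\beta\sqrt{\xi_{i2}/\xi_{i1}}\le\sqrt{\beta\xi_{i2}}\le\sqrt G .$$
The same bounds hold for $|x'_{i2}|$. By (\ref{viol}),
$$p_i(x')^2=(|x'_{i1}|-|x'_{i2}|)^2+4\max(g_i(x),0)\le5G$$
for every $i$, whereas $\|u(x')\|^2\ge-4\min_ig_i(x)>5H^2G$. So $\|N_{y'}\|>H$, and Lemma \ref{read} applied to $y'$ must return a cut.
\end{proof}

\section{Complexity}

For a fixed list and guess $\tilde\tau$, define a recursive procedure $\mathrm{Solve}(F)$. The entire recursion is interrupted as soon as a cut is found or a minor fails to be coded.

\begin{enumerate}
\item Compute the vector of $c+W$ that vanishes on some representative set containing $F$. If it vanishes on all free blocks, return it. Otherwise there is a free block, and $0\notin S_F$.
\item Run Lemma \ref{search} on the free blocks, with $\Lambda=\|\tilde\alpha\|+\|\tilde\tau\|$. Answer each query by Lemmas \ref{read} and \ref{test}, and store the results.
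\item Choose a free block $i$. Let $a=(i,1)$ if $\hat\chi_i=+1$ and $a=(i,2)$ otherwise, and let $\bar a$ be its partner. Compute $s=\mathrm{Solve}(F\cup\{\bar a\})$. If $s_a\ge0$, return $s$.
\item Compute $s=\mathrm{Solve}(F\cup\{a\})$. Find a stored query to which Lemma \ref{mistake} applies, and interrupt with the resulting cut.
\end{enumerate}

\begin{proposition}\label{round}
After polynomially many operations, $\mathrm{Solve}(F)$ returns $s^F$ or is interrupted.
\end{proposition}

\begin{proof}
By induction, a vector returned in step 1 or 3 satisfies the conditions that define $s^F$. Suppose that step 4 is reached. If $s^F_{\bar a}$ were zero, then $s^F=s^{F\cup\{\bar a\}}$ would have been returned in step 3. So $s^F_{\bar a}>0$ and $s^F_a=0$, and the vector computed in step 4 is $s^F$.

Let $J$ be the set of free blocks on which $s^F$ is nonzero. For $j\in J$, put $\chi_j=+1$ if $s^F_{j1}>0$ and $\chi_j=-1$ otherwise. Then $i\in J$ and $\hat\chi_i\ne\chi_i$. By Cramer's rule, the positive coordinate in block $j$ is a quotient $f_j/f$ of minors, with $f$ independent of $j$. Code $f_j=\mu_j2^{\alpha_{k(j)}}$ and put $\ell_j=\tilde\alpha_{k(j)}+\tilde\tau_j$. By Lemma \ref{search}, some stored query and some $j\in J$ satisfy (\ref{wrong}), and we find them by inspection.

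For that query, (\ref{y}) shows that the positive coordinates of $Ys^F$ are
$$\mu_l\,2^{\alpha_{k(l)}+\tau_l-\chi_l\eta_l}/f,\qquad l\in J.$$
By (\ref{wrong}) and (\ref{scene}), the exponent for $l=j$ is within $3$ of the largest. Since $1\le\mu_l<2$, this coordinate is at least $\|Ys^F\|/16$. It is unmarked, so Lemma \ref{mistake} applies.

A call that returns makes at most one recursive call, so it accounts for at most $m+1$ calls in all. The interrupted calls form a chain of length at most $m+1$, and each has at most two children that return. There are thus $O(m^2)$ calls, each of polynomial cost.
\end{proof}

\begin{theorem}
Given a rational paired matrix $A$ with the P-property, a rational $c$ and a face $F$, a deterministic algorithm computes $s^F$ with a number of operations polynomial in $m$ and $\kappa(A)$. All its numbers have size polynomial in the input size and $\kappa(A)$. It is given neither $\kappa(A)$ nor the weights in (\ref{hand}).
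\end{theorem}

\begin{proof}
First suppose that we know an integer $K$ with $K^2>\kappa(A)$. The algorithm works in phases, and the list is fixed during a phase. A phase runs the central cut ellipsoid method \cite[Chapter 3]{GLS}, starting from a ball that contains the cube $\tilde\tau^*+[-\frac12,\frac12]^m$. By Lemma \ref{extend}, a radius of polynomial length suffices.

At a center $z$, let $\tilde\tau$ be a nearest integer vector and call $\mathrm{Solve}(F)$. If it returns, we are done. If a minor fails to be coded, that minor is not dependent; append it to the list and begin a new phase. There are at most $T$ phases, by Lemma \ref{relation}.

If a cut $h$ is found, then by (\ref{cut}) every point $z'$ of the cube satisfies
$$h^Tz'\le h^T\tilde\tau^*+\tfrac12\|h\|_1\le h^T\tilde\tau-\tfrac12\|h\|_1\le h^Tz .$$
Pass this inequality to the ellipsoid method. Every ellipsoid contains the cube, which has volume $1$. So a phase has polynomially many cuts, and its centers have polynomial size. Proposition \ref{round} now bounds the total number of operations.

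The input numbers are used only in Gaussian elimination, where all entries are quotients of subdeterminants, and in Lemma \ref{code}. All other computations are on numbers of length polynomial in $m$ and $K$. This gives the size bound.

When $\kappa(A)$ is unknown, try $K=2,4,8,\dots$, abandoning a value if a phase exceeds its bound on the number of cuts. The assumption $K^2>\kappa(A)$ was used only to show that the vectors $h$ produced by Lemma \ref{read} are valid cuts. If $K$ is too small, all the other arguments hold with an arbitrary $\tau^*$. Each trial therefore takes a number of operations polynomial in $m$ and $K$, and any vector it returns is $s^F$. The first trial with $K^2>\kappa(A)$ succeeds.
\end{proof}

By Lemma \ref{expand}, $m$ applications of Theorem 3 to $A^\sharp$ give $\overline X$. One more gives the vector $x$ of Proposition \ref{lp}. This proves the main result.

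\begin{theorem}
Let $A$ be any rational $m\times n$ matrix with the P-property. The complementary Z-form of $A$, an optimal solution of $LP(A)$, and the solution of any rational generalized LCP with matrix $A$ can be computed deterministically with a number of operations polynomial in $n$ and $\kappa(A)$. The numbers used have size polynomial in the input size and $\kappa(A)$. In particular, the algorithm is strongly polynomial on every class of matrices for which $\kappa(A)$ is bounded by a polynomial in $n$.
\end{theorem}

By Proposition \ref{dbound}, these classes include that of \cite[Theorem 3]{M}. They also include the matrices of Example 1. By (\ref{compare}), an LCP with an $m\times m$ P-matrix $M$ is solved with a number of operations polynomial in $m$ and $\hat\kappa^*(M)$. For instance, if $DM+M^TD$ is positive definite for some positive diagonal $D$, then $\kappa(A)\le m$. The LCP is then solved in strongly polynomial time, without solving the semidefinite program for $D$.

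The degree of our polynomial is large, and for fixed $d(A)>0$ the method of \cite{M} has a far smaller bound. Also, $\kappa(A)$ can be exponential in the input size, so Theorem 4 does not give a polynomial algorithm for all P-matrices. A bound polynomial in $n$ and $\log\kappa(A)$ would do so.

\end{document}
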